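# Optimal $(\alpha,\beta)$-Stability for Boosting under KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian and Ge (2026) showed that a weak learner for vector-valued prediction can be boosted whenever the target divergence is $(\alpha,\beta)$-stable by geometric median. KL divergence fails this condition. Their substitute guarantee needs a concentration level above $2/3$ and a bound on density ratios, and its enlargement factor grows with that bound. We remove both restrictions by changing the aggregation rule. For every $\alpha>1/2$ and in every dimension, the KL exceedance loss decays exponentially with $\beta^2\le 1+e(1-\alpha)$. At each level $\alpha=1-1/N$ with integer $N\ge4$, we determine the optimal factor exactly: $\beta^2=\log N/\log(N-1)$. No boosting algorithm can guarantee a smaller factor in population. A rule with quadratic running time achieves $\beta^2<10$ at every level above $1/2$.

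## 1. Introduction

In boosting for conditional density estimation, responses and predictions are probability vectors. A weak learner is accurate to within $\varepsilon$ on an $\alpha$ fraction of any reweighted sample. The booster should be accurate to within $\beta\varepsilon$ almost everywhere. The basic question is how small the enlargement factor $\beta$ can be at a given concentration level $\alpha$.

The main theorem of Qian and Ge (2026) gives exponential decay of the exceedance loss for divergences that are stable under their geometric median. They also prove that $\sqrt{\mathrm{KL}}$ is not stable at any level below one. To cover KL, they aggregate in Hellinger distance and assume that each response is at most $c_r$ times each weak prediction, coordinate by coordinate. In dimension $d\ge3$, their guarantee requires
$$\alpha>\frac23,\qquad \beta^2>\frac{\alpha\,(2+\log c_r)}{3\alpha-2}.$$

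This paper shows that density ratios play no role in the problem, and it identifies the best factor. At $\alpha=3/4$, for example, the requirement $\beta^2>6+3\log c_r$ becomes $\beta^2>\log4/\log3\approx1.262$, and this threshold is exact.

**Contributions.**

- **Boosting algorithm and guarantees.**
  - The algorithm CenterBoost boosts any weak learner with parameter above $1/2$ under KL, with no assumption on the predictions (Theorem 4). Its enlargement factor matches a lower bound for all algorithms (Proposition 5).
  - For finite base classes, we bound the expected KL risk without assuming that the divergence is bounded (Corollary 6).
- **$(\alpha,\beta)$-stability of KL.**
  - Every majority gives $\beta^2\le1+e(1-\alpha)<2.36$. As $\alpha\downarrow1/2$, no rule can do better than $1+e^{-1/e}>1.69$.
  - The optimal $\beta^2$ is $\log N/\log(N-1)$ at $\alpha=1-1/N$, for every integer $N\ge4$. For $N=3$ we determine it only to within one percent.

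**Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 describes the algorithm. Section 5 contains the boosting theorem and its population consequences. Section 6 proves the stability bounds, using one-variable inequalities from Appendix A.

## 2. Related Work

**Median boosting.** The exceedance formulation is due to Kégl (2003) for scalars and to Qian and Ge (2026) for divergences. The latter ask whether rules other than the geometric median give comparable stability. Our reweighting analysis is the classical one of Freund and Schapire (1997), and our generalization argument counts ensembles as in Freund (1995). Weak learners that ignore the covariate are a standard obstruction to boosting; see Bressan et al. (2025). The new part of this paper is the geometry of KL.

**Robust aggregation.** In a metric space, a majority of accurate candidates can be aggregated at the cost of a constant factor (Nemirovski and Yudin, 1983; Minsker, 2015; Hsu and Sabato, 2016). Cambus et al. (2026) study related guarantees for Euclidean enclosing balls. These results do not apply to KL, which has no triangle inequality. Compton et al. (2026) aggregate densities in KL without ratio bounds, but they use samples from the target. Our aggregation rule sees only the candidates.

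**Capacity and entropy contraction.** The KL radius of a set of distributions is a channel capacity (Gallager, 1968). The closest precedent for our constant is Theorem 1.1 of Bristiel and Caputo (2021). Under the uniform measure on $N$ points, it bounds entropy by $\log N/\log m$ times the average entropy over all $m$-point subsets. We need an arbitrary capacity-achieving measure and an arbitrary weighted family of subsets, and our proof does not use their theorem. Lemma 12 refines the argument of Cohen et al. (1993) that the Dobrushin coefficient controls the contraction of every $f$-divergence.

## 3. Preliminaries

The sample $\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\Delta_d$, where $\Delta_d$ is the probability simplex. Logarithms are natural, and $\mathrm{KL}(p,q)=\sum_jp_j\log(p_j/q_j)\in[0,\infty]$. Radii are on the scale of $\sqrt{\mathrm{KL}}$, so the exceedance losses are
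$$L_s(f)=\frac1n\sum_i\mathbb I\{\mathrm{KL}(y_i,f(x_i))>s^2\},\qquad \bar L_s(f)=\Pr_{\mathcal D}\{\mathrm{KL}(Y,f(X))>s^2\}.$$

**Definition 1 (Weak learner).** Fix $\varepsilon>0$. A weak learner with parameter $\alpha$ returns, for any distribution $w$ on the sample, a predictor $h$ with $\sum_iw(i)\,\mathbb I\{\mathrm{KL}(y_i,h(x_i))\le\varepsilon^2\}\ge\alpha$.

This condition follows from that of Qian and Ge for every choice of their surrogate loss.

We use two standard facts. For a distribution $\pi$ on $z_1,\dots,z_m\in\Delta_d$ with mean $\bar z$, and any $y\in\Delta_d$,
$$\sum_i\pi_i\mathrm{KL}(z_i,y)=\sum_i\pi_i\mathrm{KL}(z_i,\bar z)+\mathrm{KL}(\bar z,y).\tag{1}$$
Moreover, by Gallager (1968, Theorem 4.5.1), there are $\pi$ and $R\ge0$ such that
$$\mathrm{KL}(z_i,\bar z)\le R\ \text{ for all }i,\quad\text{with equality whenever }\pi_i>0.\tag{2}$$

## 4. Information Center Boosting Algorithm

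### 4.1 The Information Center

An ensemble consists of points $y_1,\dots,y_T\in\Delta_d$ with positive weights $\eta_t$ that sum to one. We aggregate it by covering all targets that it could be approximating.

**Definition 2 (Information center).** A point $z\in\Delta_d$ is *feasible at level $\alpha$* if
$$\sum_t\eta_t\,\mathbb I\{\mathrm{KL}(z,y_t)\le\varepsilon^2\}\ge\alpha.$$
An *information center* is a minimizer of $g\mapsto\sup_{z\text{ feasible}}\mathrm{KL}(z,g)$ over $\Delta_d$. It is arbitrary if no point is feasible.

A minimizer exists by compactness and lower semicontinuity. Like Qian and Ge, we fix a measurable selection.

### 4.2 The Algorithm CenterBoost

The inputs are the sample, a weak learner, the tolerance $\varepsilon$, a level $\alpha$, an edge $\zeta>0$ and a number of rounds $T$.

1. Set $w_1(i)=1/n$.
2. For $t=1,\dots,T$, obtain $h_t$ from the weak learner under $w_t$, and set
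$$w_{t+1}(i)\propto w_t(i)\exp\bigl(4\zeta\,\mathbb I\{\mathrm{KL}(y_i,h_t(x_i))>\varepsilon^2\}\bigr).$$
3. Let $f_T(x)$ be an information center, at level $\alpha$, of $h_1(x),\dots,h_T(x)$ with equal weights.

## 5. $(\alpha,\beta)$-Stability and Boosting Guarantee

We define stability without committing to an aggregation rule.

**Definition 3 (Stability).** KL is *$(\alpha,\beta)$-stable* if, for every $d$, every $\varepsilon>0$ and every ensemble, some $g\in\Delta_d$ satisfies $\mathrm{KL}(z,g)\le\beta^2\varepsilon^2$ for all $z$ feasible at level $\alpha$. Let $\beta_\star(\alpha)$ be the infimum of such $\beta$.

The function $\beta_\star$ is nonincreasing, and the information center attains it.

**Theorem 4.** *Let $\alpha\in(1/2,1)$, and suppose the weak learner has parameter $\alpha+\zeta$. Then CenterBoost satisfies*
$$L_{\beta_\star(\alpha)\varepsilon}(f_T)\le\exp(-2\zeta^2T),$$
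*so this loss is zero once $T>\log(n)/(2\zeta^2)$. The enlargement factor has the following properties.*

*(i) For every $\alpha\in(1/2,1)$, we have $\beta_\star(\alpha)^2\le1+e(1-\alpha)$.*

*(ii) For every integer $N\ge4$, the function $\beta_\star$ is left-continuous at $1-1/N$, and*
$$\beta_\star\Bigl(1-\frac1N\Bigr)^2=\frac{\log N}{\log(N-1)}.$$

*(iii) We have $\log_23\le\beta_\star(2/3)^2<1.6$ and $\lim_{\alpha\downarrow1/2}\beta_\star(\alpha)^2\ge1+e^{-1/e}$.*

The decay rate is the same as in the KL guarantee of Qian and Ge. The improvement lies in the hypotheses and the radius. By monotonicity, part (ii) also gives
$$\beta_\star(\alpha)^2=1+(1+o(1))\,\frac{1-\alpha}{\log(1/(1-\alpha))}\qquad\text{as }\alpha\uparrow1.$$
Their robustness to perturbation carries over as well. If a fraction $\gamma<\alpha-1/2$ of the ensemble weight is reassigned, then aggregating at level $\alpha-\gamma$ gives the same bound with factor $\beta_\star(\alpha-\gamma)$.

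The next result shows that $\beta_\star$ limits every algorithm.

**Proposition 5 (Converse).** *Let $\beta<\beta_\star(\alpha)$. There exist $d$, $\varepsilon$, $\mathcal D$, a finite base class and $c_0>0$ with the following properties. The class supports a weak learner with parameter $\alpha$ on every sample, and every predictor $f$ has $\bar L_{\beta\varepsilon}(f)\ge c_0$.*

Consider a weak learner with parameter exactly $1-1/N$, where $N\ge4$. By left-continuity, every $\beta^2>\log N/\log(N-1)$ is achieved by taking $\alpha=1-1/N-\zeta$ with small $\zeta$. By Proposition 5, every $\beta^2$ below this threshold is impossible.

**Proof of Theorem 4.** Put $Z_t(i)=\mathbb I\{\mathrm{KL}(y_i,h_t(x_i))\le\varepsilon^2\}-\alpha$. If $\sum_tZ_t(i)\ge0$, then $y_i$ is feasible at $x_i$, so sample $i$ contributes no loss. Telescoping the updates and applying Hoeffding's lemma gives
$$\frac1n\sum_i\mathbb I\Bigl\{\sum_tZ_t(i)<0\Bigr\}\le\prod_t\mathbb E_{w_t}e^{-4\zeta Z_t}\le e^{(-4\zeta^2+2\zeta^2)T}.\tag{3}$$
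Parts (i)–(iii) follow from Propositions 8, 10 and 14 and the monotonicity of $\beta_\star$. ∎

**Proof of Proposition 5.** Take an ensemble that violates $(\alpha,\beta)$-stability. The sets $\{g:\mathrm{KL}(z,g)\le\beta^2\varepsilon^2\}$, for feasible $z$, are compact and have empty intersection. Hence finitely many of them, with centers $z_1,\dots,z_m$, have empty intersection.

Let $X$ be uniform on $[0,1]$, and let $Y$ be independent of $X$ and uniform on these centers. Every predictor has loss at least $1/m$. Under any sample weights, the constant predictors $y_t$ have $\eta$-average accuracy at least $\alpha$, so one of them meets Definition 1. ∎

### 5.1 Generalization

**Corollary 6.** *In Theorem 4, suppose the weak predictors lie in a finite class $\mathcal H$. Let $n\ge2$ and $T=\lfloor\log(n)/(2\zeta^2)\rfloor+1$. With probability at least $1-\delta$,*
$$\bar L_{\beta_\star(\alpha)\varepsilon}(f_T)\le E_n:=\frac{T\log|\mathcal H|+\log(1/\delta)}n.$$
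*On the same event, $\tilde f=(1-\frac1n)f_T+\frac1{nd}\mathbf 1$ satisfies*
$$\mathbb E\,\mathrm{KL}(Y,\tilde f(X))\le\beta_\star(\alpha)^2\varepsilon^2+\frac1{n-1}+E_n\log(nd).$$

**Proof of Corollary 6.** Each tuple in $\mathcal H^T$ defines the event that $Y$ is infeasible at $X$. If this event has probability above $E_n$, the whole sample avoids it with probability at most $e^{-nE_n}=\delta|\mathcal H|^{-T}$. By (3), the sample avoids the event of the returned tuple. A union bound gives the first claim. The second follows from $\mathrm{KL}(Y,\tilde f(X))\le\min\{\mathrm{KL}(Y,f_T(X))+\frac1{n-1},\ \log(nd)\}$. ∎

## 6. Stability Results for KL Divergence

The upper bounds on $\beta_\star$ share one setup. Fix an ensemble and write $r=\varepsilon^2$. By compactness, it is enough to cover finitely many feasible points $z_i$. Choose $\pi$ and $R$ as in (2), and put $g=\sum_i\pi_iz_i$. Our task is to bound $R/r$. Discard the points with $\pi_i=0$ and the coordinates with $g_j=0$, so that $\mathrm{KL}(z_i,g)=R$ for all $i$.

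By feasibility, there are $u_{it}\in[0,1]$ such that $\sum_t\eta_tu_{it}=\alpha$ for each $i$, and $u_{it}=0$ unless $\mathrm{KL}(z_i,y_t)\le r$. Define
$$a_t=\sum_i\pi_iu_{it},\qquad b_t=1-a_t,\qquad \pi^t_i=\frac{\pi_iu_{it}}{a_t},\qquad\bar\pi^t_i=\frac{\pi_i(1-u_{it})}{b_t},$$
where the last two are used only when their denominators are positive. Let $p_t$ and $q_t$ be the means of the $z_i$ under $\pi^t$ and $\bar\pi^t$. Then
$$g=a_tp_t+b_tq_t,\qquad\sum_t\eta_ta_t=\alpha,\qquad\sum_t\eta_tb_t\bar\pi^t_i=(1-\alpha)\pi_i.\tag{4}$$

**Lemma 7.** *If $a_t>0$, then $R-r\le\mathrm{KL}(p_t,g)$. In particular, $R\le r$ if some $b_t=0$.*

**Proof of Lemma 7.** Let $I=\sum_i\pi_i^t\mathrm{KL}(z_i,p_t)$. Identity (1) with $y=y_t$ gives $I\le r$. With $y=g$ it gives $R=I+\mathrm{KL}(p_t,g)$. ∎

### 6.1 Stability for Every Majority

**Proposition 8.** *For $\alpha\in(1/2,1)$, we have $\beta_\star(\alpha)^2\le1+e(1-\alpha)$.*

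**Proof of Proposition 8.** Since $\alpha>1/2$, any two feasible points $z_i,z_l$ are within divergence $r$ of a common ensemble member. Lemma 16 therefore gives $\mathrm{KL}(z_i,\frac{z_i+z_l}2)\le er/2$.

By (4), some $t$ has $b_t\le1-\alpha<1/2$, and we may assume $b_t>0$. Note that $a_tz_i+b_tz_l=(1-2b_t)z_i+2b_t\frac{z_i+z_l}2$. Lemma 7 and joint convexity give
$$R-r\le\mathrm{KL}(p_t,g)\le\sum_{i,l}\pi_i^t\bar\pi_l^t\,\mathrm{KL}(z_i,a_tz_i+b_tz_l)\le2b_t\cdot\frac{er}2\le e(1-\alpha)r.\qquad∎$$

We do not know how to compute the information center in polynomial time. The following rule takes $O(dT^2)$ arithmetic operations and loses only a constant factor. It uses the majority-ball test of Nemirovski and Yudin, but averages all the candidates that pass. Let
$$J=\Bigl\{t:\ \sum_s\eta_s\,\mathbb I\{\|\sqrt{y_s}-\sqrt{y_t}\|_2\le2\varepsilon\}>\tfrac12\Bigr\}.$$
The *filtered mean* $\hat g$ is the $\eta$-weighted mean of $\{y_t\}_{t\in J}$, and is arbitrary if $J$ is empty.

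**Proposition 9.** *If $z$ is feasible at level $\alpha>1/2$, then $\mathrm{KL}(z,\hat g)\le(1+9\frac{1-\alpha}\alpha)\varepsilon^2$. Hence the loss bounds of Theorem 4 and Corollary 6 hold for the filtered mean, with $1+9\frac{1-\alpha}\alpha<10$ in place of $\beta_\star(\alpha)^2$.*

**Proof of Proposition 9.** Let $G=\{t:\mathrm{KL}(z,y_t)\le\varepsilon^2\}$. Recall that $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p,q)$. The triangle inequality gives $G\subseteq J$. Since two majorities intersect, it also gives $\|\sqrt z-\sqrt{y_t}\|_2\le3\varepsilon$ for $t\in J$.

Write $\hat g=ap+bq$, where $p$ and $q$ are the weighted means over $G$ and $J\setminus G$, and $b/a\le(1-\alpha)/\alpha$. By convexity, $\mathrm{KL}(z,p)\le\varepsilon^2$, which settles the case $b=0$. Convexity also gives $\|\sqrt z-\sqrt q\|_2^2\le9\varepsilon^2$. Summing over the support of $z$,
$$\mathrm{KL}(z,\hat g)-\mathrm{KL}(z,p)\le\sum_jz_j\frac{p_j-\hat g_j}{\hat g_j}=\frac ba\Bigl(1-\sum_j\frac{z_jq_j}{\hat g_j}\Bigr)\le\frac ba\|\sqrt z-\sqrt q\|_2^2.$$
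The last step uses $z_jq_j/\hat g_j\ge2\sqrt{z_jq_j}-\hat g_j$. ∎

### 6.2 Sharp Stability

**Proposition 10.** *Let $N\ge4$ be an integer. For all $\alpha$ in a neighborhood of $1-1/N$,*
$$\beta_\star(\alpha)^2\le\frac{\log(K+1)}{\log K},\qquad\text{where }K=\frac\alpha{1-\alpha}.$$
*In addition, $\beta_\star(2/3)^2\le\log(2.98)/\log(1.98)<1.6$.*

The previous proof used a single $t$. For the sharp constant we average over all $t$, although their odds $a_t/b_t$ may be very different. The key is an auxiliary divergence that works for all these odds at once.

Let $\phi(x)=x\log x-x+1$. For a function $h$, write $D_h(p)=\sum_jg_j\,h(p_j/g_j)$, so that $D_\phi(p)=\mathrm{KL}(p,g)$. Define the following functions of $k>0$:
$$\lambda=\log(1+k),\quad\ell=\log(1+\tfrac1k),\quad\Lambda=\frac\lambda\ell,\quad\theta=k+1-\frac1\ell,\quad\rho=\frac{\theta\lambda}k,\quad M=\frac1{1-\rho},\quad c=M\Lambda.$$
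Appendix A shows that $M$ decreases strictly to $1$. We have $\Lambda\,\phi(1+1/k)=\rho$. Also, both $k/c(k)$ and $1/M(1/k)$ equal $(\lambda+k\ell-(k+1)\lambda\ell)/\lambda$. Hence
$$M(k)-c(k)\,\phi(1+1/k)=1,\qquad c(k)=kM(1/k).\tag{5}$$
For $w\in[0,1]$ and a parameter $\xi\ge0$, set
$$\chi_k(w)=M(k)\phi(w)-c(k)\,\phi\Bigl(1+\frac{1-w}k\Bigr),$$
$$\chi=\chi_1,\qquad\psi=\chi-w\chi',\qquad\tilde\chi=\chi-3\xi(\phi-\chi).$$
Extend $\chi$, $\psi$ and $\tilde\chi$ by zero to $w>1$. Call $(\xi,k)$ *admissible* if $\xi=0$ and $k\ge1$, or if $\xi=1/25$ and $k\ge4/3$. Lemma 17 shows that $\chi$ is convex and that, on $[0,1]$ and for admissible $(\xi,k)$,
$$0\le\chi\le\phi,\qquad\psi\le4\phi-3\chi,\qquad\chi\le\chi_k,\qquad\chi_{1/k}\le\tilde\chi.\tag{6}$$
Put $k_t=a_t/b_t$, $X_i=D_\chi(z_i)$ and $\bar X_t=\sum_i\bar\pi^t_iX_i$. By (6), $0\le X_i\le R$.

**Lemma 11 (One ensemble member).** *If $(\xi,k_t)$ is admissible, then*
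$$k_tD_{\tilde\chi}(p_t)-\bar X_t\ge c(k_t)\,\mathrm{KL}(p_t,g)-M(k_t)R.$$

**Proof of Lemma 11.** Write $k=k_t$, $M=M(k)$ and $c=c(k)$. Define $\Psi(x)=c\,\phi(1+(1-x)/k)$ for $x\le1$, and $\Psi(x)=M\phi(x)$ for $x\ge1$. Both pieces are convex and have value and slope zero at $1$, so $\Psi$ is convex. The bound $\chi\le\chi_k$ gives $\Psi\le M\phi-\chi$. By Jensen's inequality, $D_\Psi(q_t)\le MR-\bar X_t$.

Fix a coordinate $j$ and let $w=p_{tj}/g_j$. By (4), $q_{tj}/g_j=1+k(1-w)$. It remains to show that
$$k\tilde\chi(w)+\Psi(1+k(1-w))\ge c\,\phi(w).$$
For $w\ge1$ this is an equality. For $w\le1$, identity (5) gives $c\,\phi(w)-M\phi(1+k(1-w))=k\chi_{1/k}(w)$, and (6) applies. ∎

**Lemma 12 (Weighted contraction).** *Let $\mathcal T$ be a set of indices with $a_t>0$. Let $\omega_i\in[0,1]$ and $o_t=\sum_i\pi_i\omega_iu_{it}$. Then*
$$\sum_{t\in\mathcal T}\eta_t\bigl[a_tD_\chi(p_t)-o_tD_\psi(p_t)\bigr]\le(1-\alpha)\sum_i\pi_i(1-\omega_i)X_i.$$

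**Proof of Lemma 12.** Fix a coordinate $j$ and a threshold $s\in(0,1)$. Put $w_t=p_{tj}/g_j$, $v_i=s-z_{ij}/g_j$ and $E=\{t\in\mathcal T:w_t<s\}$. Set
$$e_i=\sum_{t\in E}\eta_tu_{it},\qquad e_*=\Bigl(\sum_{t\in E}\eta_t-(1-\alpha)\Bigr)_+.$$
Since $\sum_t\eta_t(1-u_{it})=1-\alpha$, we have $0\le e_i-e_*\le\min\{1-\alpha,e_i\}$. Also $\sum_i\pi_iv_i=s-1\le0$ and $v_i\le s$. Therefore
$$\sum_{t\in\mathcal T}\eta_ta_t(s-w_t)_+=\sum_i\pi_iv_ie_i\le\sum_i\pi_i(v_i)_+(e_i-e_*)\le(1-\alpha)\sum_i\pi_i(1-\omega_i)(v_i)_++s\sum_{t\in E}\eta_to_t.$$
Integrate against $\chi''(s)\,ds$, using
$$\chi(x)=\int_0^1(s-x)_+\chi''(s)\,ds,\qquad\psi(x)=\int_0^1s\,\mathbb I\{x<s\}\chi''(s)\,ds.$$
Multiplying by $g_j$ and summing over $j$ proves the claim. ∎

Together, these lemmas reduce stability to an inequality in one variable.

**Lemma 13 (Scalar criterion).** *Let $K=\alpha/(1-\alpha)$, $\kappa\in(0,1)$ and $\sigma>0$. Define*
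$$F(k)=\kappa\,c(k)-M(k),\qquad\tau(k)=\sigma(k-K),\qquad k_0=K-1/\sigma.$$
*Suppose $(\xi,k_0)$ is admissible and*
$$F(k)-\tau(k)+\xi\,(-\tau(k)-K\kappa)_+\ge0\qquad\text{for all }k\ge k_0.\tag{7}$$
*Then $\beta_\star(\alpha)^2\le1/(1-\kappa)$.*

**Proof of Lemma 13.** Suppose that $R-r>\kappa R$. By Lemma 7, every $b_t$ is positive, and $\delta_t:=\mathrm{KL}(p_t,g)-\kappa R>0$ whenever $a_t>0$. Let
$$\mathcal T=\{t:\bar X_t\ge-R\,\tau(k_t)\}.$$
Since $\bar X_t\le R$, every $t\in\mathcal T$ has $k_t\ge k_0$.

Apply Lemma 12 with $\omega_i=\xi\,\mathbb I\{X_i>K\kappa R\}$. Then $o_t\le\xi a_t$, so (6) gives $a_t\chi-o_t\psi\ge a_t\tilde\chi-o_t\phi$ on $[0,\infty)$. Thus, for $t\in\mathcal T$,
$$a_tD_\chi(p_t)-o_tD_\psi(p_t)\ge a_t\bigl[D_{\tilde\chi}(p_t)-\xi\delta_t\bigr]-o_t\kappa R.$$
Moreover, $\sum_{t\in\mathcal T}\eta_to_t\le(1-\alpha)K\sum_i\pi_i\omega_i$. With the concave function $\Gamma(x)=x-\xi(x-K\kappa R)_+$, we obtain
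$$\sum_{t\in\mathcal T}\eta_ta_t\bigl[D_{\tilde\chi}(p_t)-\xi\delta_t\bigr]\le(1-\alpha)\sum_i\pi_i\Gamma(X_i)\le\sum_t\eta_tb_t\Gamma(\bar X_t).$$
The last step uses (4) and Jensen's inequality. Equivalently, $\sum_t\eta_tb_t\Theta_t\le0$, where
$$\Theta_t=\mathbb I\{t\in\mathcal T\}\,k_t\bigl[D_{\tilde\chi}(p_t)-\xi\delta_t\bigr]-\Gamma(\bar X_t).$$

We claim that $\Theta_t>R\,\tau(k_t)$ for every $t$. For $t\notin\mathcal T$, this follows from $\Theta_t\ge-\bar X_t$. For $t\in\mathcal T$, Lemma 11 gives
$$\Theta_t\ge RF(k_t)+(c(k_t)-\xi k_t)\,\delta_t+\xi(\bar X_t-K\kappa R)_+.$$
The middle term is positive because $c(k)>k$. The last term is at least $\xi R(-\tau(k_t)-K\kappa)_+$, so (7) proves the claim.

Finally, $\sum_t\eta_tb_t\tau(k_t)=\sigma(\alpha-K(1-\alpha))=0$. Hence $\sum_t\eta_tb_t\Theta_t>0$, a contradiction. ∎

**Proof of Proposition 10.** Take $\kappa=1/\Lambda(K)$, so that $1/(1-\kappa)=\log(K+1)/\log K$, and take $\sigma=F'(K)$. Lemma 19(a) verifies the criterion for $K$ near any integer $N-1\ge3$. Lemma 19(b) verifies it for $\alpha=2/3$ with $\kappa=1/\Lambda(1.98)$. ∎

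### 6.3 Lower Bounds

**Proposition 14.** *For integers $N\ge3$, we have $\beta_\star(1-1/N)^2\ge\log N/\log(N-1)$. Moreover, $\lim_{\alpha\downarrow1/2}\beta_\star(\alpha)^2\ge1+e^{-1/e}$, and $\beta_\star(1/2)=\infty$.*

**Proof of Proposition 14.** For the first claim, let $y_t$ be uniform on $[N]\setminus\{t\}$, with weight $1/N$. Every point mass is feasible when $\varepsilon^2=\log(N-1)$. Any $g$ has a coordinate at most $1/N$, so some point mass $z$ has $\mathrm{KL}(z,g)\ge\log N$.

For the second claim, embed nonnegative vectors in the simplex by the affine map $x\mapsto(\delta x,1-\delta\|x\|_1)$. As $\delta\downarrow0$, the KL divergence between the images of $x$ and $y$ is $\delta D(x,y)+O(\delta^2)$, where $D(x,y)=\sum_j(x_j\log(x_j/y_j)-x_j+y_j)$. It therefore suffices to work with $D$.

Let $\mathbf e_0,\dots,\mathbf e_m$ be the standard basis. For $1\le i\le m$, set
$$z_0=e\,\mathbf e_0,\qquad z_i=\frac{\mathbf e_i}{\log m},\qquad y_0=\frac1m\sum_{l=1}^mz_l,\qquad y_i=\mathbf e_0+z_i.$$
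Give $y_0$ weight $\frac{m-1}{2m-1}$ and each other member weight $\frac1{2m-1}$. We have $D(z_i,y_0)=D(z_i,y_i)=1$ and $D(z_0,y_i)=1+1/\log m$. So $z_0,\dots,z_m$ are feasible at level $\frac m{2m-1}>\frac12$ with $r=1+1/\log m$.

Put mass $p=e^{-1-1/e}$ on $z_0$ and spread the rest evenly. By (1), the divergence needed to cover these points is at least
$$ep\log\frac1p+\frac{1-p}{\log m}\log\frac m{1-p}\ge1+e^{-1/e}.$$
Letting $m\to\infty$ proves the second claim.

For the last claim, take two distinct points with weight $1/2$ each and let $\varepsilon\downarrow0$. ∎

## 7. Conclusion

Boosting under KL divergence requires only a weak learner with parameter above one half. The enlargement factor does not depend on the dimension or on density ratios, and its optimal square is $\log N/\log(N-1)$ at each level $1-1/N$ with $N\ge4$. We have not determined the exact factor at other levels, including $2/3$ and the limit at $1/2$. It also remains open whether the optimal factor can be attained in polynomial time.

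## References

- M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran and M. Thiessen. Of dice and games: a theory of generalized boosting. *COLT*, 2025. arXiv:2412.08012.
- A. Bristiel and P. Caputo. Entropy inequalities for random walks and permutations. arXiv:2109.06009, 2021.
- M. Cambus, D. Melnyk, T. Milentijević and S. Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887, 2026.
- J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta and G. Zbăganu. Relative entropy under mappings by stochastic matrices. *Linear Algebra and its Applications*, 179, 1993.
- S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.
- Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 1995.
- Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.
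- R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.
- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 17, 2016.
- B. Kégl. Robust regression by boosting the median. *COLT*, 2003.
- S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21, 2015.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- J. Qian and S. Ge. $(\alpha,\beta)$-stability for boosting vector-valued prediction. arXiv:2602.18866, 2026.

## Appendix A. Technical Lemmas

**Lemma 15.** *Let $h$ be continuous on $[0,1]$ and $C^2$ on $(0,1]$, with $h(0)=h(1)=h'(1)=0$. If $h''$ changes sign once, from negative to positive, then $h\ge0$.*

**Proof of Lemma 15.** On its convex part, $h$ lies above its tangent at $1$, which is zero. On its concave part, it lies above a chord with nonnegative endpoints. ∎

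**Lemma 16.** *If $\mathrm{KL}(z,y)\le r$ and $\mathrm{KL}(z',y)\le r$, then $\mathrm{KL}(z,\frac{z+z'}2)\le er/2$.*

**Proof of Lemma 16.** Let $p=1/e$. For $x,x'\ge0$ and $m=(1-p)x+px'$, we claim that
$$x\log\frac{2x}{x+x'}+\frac{x'-x}2\le\frac e2\Bigl[(1-p)x\log\frac xm+px'\log\frac{x'}m\Bigr].$$
By homogeneity and continuity, take $x'=1$. The right side minus the left side is a function $h$ with $h(0)=h(1)=h'(1)=0$ and
$$h''(x)=\frac{(1-p)x^2+1-3p}{2x(1+x)^2m}.$$
The numerator is increasing, negative at $0$ and positive at $1$. So $h\ge0$ on $[0,1]$ by Lemma 15, and on $[1,\infty)$ by convexity. Now sum over coordinates. By (1), the brackets sum to at most $r$. ∎

In the rest of the appendix, $\nu=k+1$. From $1/\ell=\int_0^1k^s\nu^{1-s}ds$ we get
$$\theta''=\int_0^1s(1-s)\,k^{s-2}\nu^{-1-s}\,ds>0.\tag{8}$$
Since $\theta\to1/2$ as $k\to\infty$, the function $\theta$ is decreasing. Also $\theta<1$, because $\ell<1/k$. As $\lambda/k$ decreases from $1$ to $0$, the function $\rho$ lies in $(0,1)$ and decreases to $0$. Hence $M$ decreases strictly to $1$.

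**Lemma 17.** *The function $\chi$ is convex, and (6) holds for admissible $(\xi,k)$.*

**Proof of Lemma 17.** Let $M_1=M(1)=1/(2-2\log2)\approx1.6294$. Then $\chi=M_1(\phi(w)-\phi(2-w))$ and $\chi''=M_1(\frac1w-\frac1{2-w})\ge0$. Since $\chi(1)=\chi'(1)=0$, the function $\chi$ is convex and nonnegative.

Next, $\tilde\chi=\tilde M\phi(w)-(\tilde M+3\xi)\phi(2-w)$, where $\tilde M=(1+3\xi)M_1-3\xi$. For $m>0$, let $h=\chi_m-\tilde\chi$. By (5), $h(0)=h(1)=h'(1)=0$. The product $w(2-w)(m+1-w)h''(w)$ is a polynomial of degree at most two. Its signs at $0$ and $1$ are those of
$$M(m)-\tilde M\qquad\text{and}\qquad M(m)\bigl(1-S(m)\bigr)+3\xi,\qquad\text{where }S(m)=\frac{\lambda(m)/m}{m\,\ell(m)}.$$
Here $S$ is strictly decreasing and $S(1)=1$. When the two signs differ, $h''$ changes sign exactly once, and Lemma 15 applies to $h$ or $-h$.

- If $\xi=0$ and $m>1$, the signs are $(-,+)$, so $\chi\le\chi_m$. Letting $m\to\infty$ in $\chi_m\le M(m)\phi$ gives $\chi\le\phi$.
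- If $\xi=0$ and $m<1$, the signs are $(+,-)$, so $\chi_m\le\chi$.
- If $\xi=1/25$ and $m\le3/4$, then $M(m)\ge M(3/4)>1.73>\tilde M$ and $S(m)\ge S(3/4)>1.17$. The signs are $(+,-)$, so $\chi_m\le\tilde\chi$.

Finally, $\psi=2M_1(1-w-\log(2-w))$. The function $h=4\phi-3\chi-\psi$ has $h(0)=h(1)=h'(1)=0$ and
$$wh''(w)=4-3M_1+M_1\frac{w(4-3w)}{(2-w)^2}.$$
This increases from $4-3M_1<0$ to $4-2M_1>0$, so Lemma 15 gives $h\ge0$. ∎

For a base point $K\ge1$, put $\kappa=1/\Lambda(K)$, $A=M(K)\Lambda'(K)$ and $\sigma=F'(K)=\kappa A$. Then
$$F(k)-\sigma(k-K)=\kappa M(k)\,\Xi(k),\qquad\Xi(k):=\Lambda(k)-\Lambda(K)-A(k-K)(1-\rho(k)),\tag{9}$$
and $\Xi(K)=\Xi'(K)=0$.

**Lemma 18.** *The function $\nu\,\Xi''$ is strictly increasing on $[1,\infty)$. Consequently, if $\Xi(k')\ge0$ for some $k'\in[1,K)$, then $\Xi''(K)>0$ and $\Xi\ge0$ on $[k',\infty)$.*

**Proof of Lemma 18.** From $\Lambda=\nu\lambda-\theta\lambda$ and $k\rho=\theta\lambda$, we get
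$$\nu\,\Xi''=1-(A-1)U-AK\nu\rho'',\qquad U:=-\nu(\theta\lambda)''=\frac\theta\nu-2\theta'-\nu\lambda\theta''.$$
Here $A>1$, because $\Lambda'\ge1+\lambda-\theta/\nu>1$ on $[1,\infty)$. So it suffices to show that $U$ and $\nu\rho''$ are decreasing.

By (8), $\theta''\le1/(6k^2\nu)$ and $-\theta'''\le(2/k+1/\nu)\theta''$. Using $\theta>1/2$ and $\lambda\le k$,
$$U'=\frac{\theta'}\nu-\frac\theta{\nu^2}-(3+\lambda)\theta''-\nu\lambda\theta'''\le-\frac1{2\nu^2}+\frac{2k-1}{6k^2\nu}<0.$$

Let $\mu=\lambda/k=\int_0^\infty\frac{du}{(u+1)(u+\nu)}$. Then
$$\nu\rho''=(\nu\theta'')\,\mu+2(-\nu\theta')(-\mu')+\theta\,(\nu\mu'').$$
Every factor is positive and decreasing. Indeed, (8) shows that $\nu^3\theta''$ is decreasing. This handles $\nu\theta''$, and it gives $-\theta'\le\nu\theta''/2$, which handles $-\nu\theta'$. The claims for $\mu$ and $-\mu'$ are immediate. Substituting $u=\nu v$ gives $\nu\mu''=\int_0^\infty\frac{2\,dv}{\nu(\nu v+1)(1+v)^3}$, which is decreasing.

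Thus $\Xi$ is concave and then convex. If $\Xi''(K)\le0$, strict concavity on $[1,K]$ would force $\Xi(k')<0$. So $K$ lies in the convex part, where $\Xi\ge0$. Concavity covers the rest of $[k',\infty)$. ∎

**Lemma 19.** *The hypotheses of Lemma 13 hold in the following cases.*

*(a) $K$ is sufficiently close to an integer $N-1\ge3$, with $\kappa=1/\Lambda(K)$, $\sigma=F'(K)$ and $\xi=1/25$.*

*(b) $K=2$, with $\kappa=1/\Lambda(1.98)$, $\sigma=F'(1.98)$ and $\xi=0$.*

**Proof of Lemma 19.** For (a), we check finitely many strict inequalities at $K=N-1$. By continuity, they persist for nearby $K$. With $\lambda$, $\theta$ and $\Lambda$ evaluated at $K$, differentiation gives
$$\sigma=\frac{K+\Lambda}{N\lambda(K-\theta\lambda)},\qquad k_0+1=N\,\frac{K+\lambda(1-\theta+\theta\lambda)}{K+\lambda(N-\theta)}.\tag{10}$$
By (5), $F(k)=c(k)\bigl(\kappa-\phi(1+1/k)\bigr)-1$, while $\tau(k_0)=-1$. Hence
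$$F(k_0)>\tau(k_0)\iff Q:=\phi(1+1/k_0)/\kappa<1.$$
If $k_0>4/3$ and $Q<1$, then (9) and Lemma 18 give (7). The decimals below are evaluations of these closed forms, accurate to one unit in the last digit shown.

*Step 1: $N\ge20$.* Put $y=(N-\frac12)/(\lambda+1)$. Since $\theta>1/2$, formula (10) gives
$$k_0+1\ge\frac{N\bigl(K+\lambda(\lambda+1)/2\bigr)}{(N-\frac12)(\lambda+1)}\ge y+\frac\lambda2>6.$$
For $0<x\le2/7$, we have $\phi(1+x)\le\frac{x^2}2(1-\frac x3+\frac{x^2}6)\le\frac{x^2}2(1+\frac x7)^{-2}$. Therefore
$$\frac1{\phi(1+1/k_0)}\ge2\Bigl(y+\frac\lambda2-\frac67\Bigr)^2\ge y\Bigl(2y+2\lambda-\frac{24}7\Bigr).$$
Also $1/\kappa\le y\lambda(\lambda+1)$. So $Q<1$ follows from
$$2N-1>\lambda^3+\tfrac{17}7\lambda+\tfrac{24}7,\qquad\lambda=\log N.$$
At $N=20$ the right side is below $38$, and its derivative in $N$ is below $2$ for $N\ge20$.

*Step 2: $10\le N\le19$.* Formula (10) gives the following values.

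| $N$ | 10 | 11 | 12 | 13 | 14 | 15 | 16 | 17 | 18 | 19 |
|---|---|---|---|---|---|---|---|---|---|---|
| $k_0$ | 3.158 | 3.412 | 3.658 | 3.899 | 4.135 | 4.365 | 4.592 | 4.814 | 5.034 | 5.249 |
| $Q$ | .996 | .988 | .981 | .974 | .966 | .959 | .952 | .945 | .938 | .931 |

*Step 3: $4\le N\le9$.* Here $Q>1$, and the last term of (7) is needed. Let $k_1=K-K\kappa/\sigma$. That term equals $\xi(1-K\kappa)\frac{(k_1-k)_+}{k_1-k_0}$.

| $N$ | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| $k_0$ | 1.388 | 1.728 | 2.044 | 2.341 | 2.624 | 2.896 |
| $k_1$ | 1.996 | 2.740 | 3.496 | 4.261 | 5.033 | 5.811 |
| $10^3(F-\tau)(k_1)$ | 0.9 | 2.7 | 3.7 | 4.2 | 4.5 | 4.7 |
| $10^3(F-\tau)(k_0)$ | −13.8 | −11.0 | −8.3 | −5.7 | −3.2 | −0.8 |
| $10^3\,\xi(1-K\kappa)$ | 15.1 | 17.8 | 19.6 | 21.0 | 22.0 | 22.8 |

Since $\Xi(k_1)>0>\Xi(k_0)$, Lemma 18 yields a point $k_2\in(k_0,k_1]$ such that $\Xi$ is concave on $[k_0,k_2]$ and nonnegative beyond $k_2$. Hence $\Xi(k)\ge\Xi(k_0)\frac{(k_1-k)_+}{k_1-k_0}$ for $k\ge k_0$. As $M$ is decreasing and $\Xi(k_0)<0$, identity (9) gives
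$$(F-\tau)(k)\ge(F-\tau)(k_0)\,\frac{(k_1-k)_+}{k_1-k_0}.$$
The last two rows of the table now prove (7). This completes (a).

*Step 4: part (b).* Use (9) with base point $1.98$, so that $F-\tau=\kappa M\Xi+0.02\sigma$. Evaluation gives $k_0=2-1/\sigma\approx1.023$, $Q\approx0.991$ and $\Xi''(1.98)\approx0.032$.

Because $\Xi''(1.98)>0$, the first part of Lemma 18 implies $\Xi\ge\min\{0,\Xi(k_0)\}$ on $[k_0,\infty)$. Because $Q<1$, we have $\kappa M(k_0)\Xi(k_0)>-0.02\sigma$. Since $M$ is decreasing, $F\ge\tau$ on $[k_0,\infty)$, which is (7). ∎
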